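# A Sharp 5/4 Exponent for the Common Observer Gain in Distributed Adaptive Identification without Input Sharing

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how the observer gain must grow with the network in the distributed adaptive identification scheme of Wafi (2026). We consider connected bidirected sensing networks, a common scalar observer gain $h$, and scalar node weights satisfying a diagonal Lyapunov inequality. The source is bounded and undisturbed, with constant input and Lipschitz bound $\ell$. Let $\rho$ be the spectral radius of the sensing adjacency matrix, and let $\tau=1/(1-\rho)$. The existing small-gain condition requires a gain of order $\ell\tau^2$. We prove that $h>6\ell\tau^{5/4}$ gives global convergence on every such network, with suitable node weights. We then construct rings on which the exponent $5/4$ cannot be lowered. Below a constant multiple of $\ell\tau^{5/4}$, for all admissible node weights and all adaptation gains, some smooth three-dimensional source is not tracked from an open set of initial conditions. On reversible networks, the critical gain is exactly $\ell\rho\tau$. Any gain above $\ell\rho\tau$ also suffices on every network if the source is linear, or if its model and input are known. The additional factor $\tau^{1/4}$ therefore requires nonlinearity, adaptation, and nonreversibility together.

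## 1. Introduction

A network of adaptive observers can reconstruct an unknown dynamic source even when most nodes hear it only through their neighbors. Convergence results for such networks usually ask for sufficiently strong coupling. Examples include adaptive synchronization [3] and the estimation of an uncertain linear leader over a directed graph [4]. Other designs adapt the coupling strength itself [5]. For a fixed-gain design, the growth of the required gain limits the networks on which it can be used.

Wafi [1], following the discrete-time work of Wafi and Siami [2], proposed a continuous-time scheme for nonlinear sources in which no inputs are exchanged. Each node evaluates its model at a weighted average of its neighbors' states. It adapts along the gradient of a weighted sum of squared local errors, a type of Lyapunov function also discussed in [6, Example 2.2]. Convergence is proved in [1, Theorem 1] under a structured linear matrix inequality (LMI) and a nonlinear small-gain condition.

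The small-gain condition is expensive. If $\tau$ is the relaxation time of the network, it requires a gain of order $\tau^2$, whereas an observer with a known model needs only order $\tau$. To our knowledge, neither a better sufficient order nor a lower bound was available for this scheme. It is natural to expect that the whole gap comes from the analysis. We show that part of it comes from the adaptive dynamics.

Our results concern the scheme of [1] with a common scalar observer gain and scalar node weights, on connected bidirected networks. Convergence refers to bounded, undisturbed sources with constant input. There are four contributions.

1. Theorem 1 lowers the sufficient gain from order $\tau^2$ to order $\tau^{5/4}$.

2. Theorem 2 shows that order $\tau^{5/4}$ is necessary on an explicit family of rings, for all admissible node weights and all adaptation gains. The lower bound concerns actual trajectories, so no other method of analysis can avoid it. Reciprocal link weights in these rings may differ by as small a fixed percentage as desired.

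3. Corollary 1 gives the exact critical gain of every reversible network.

4. Proposition 1 shows that input-to-state stability (ISS) with respect to the predictor mismatch needs only a gain of order $\tau$. On the rings, there is thus a wide range of gains for which this ISS estimate and the structured LMI hold, yet nominal convergence fails.

Several tools are classical. Lemma 1 is the contraction property of Dirichlet forms due to Beurling and Deny [7], which is related to the diagonally dominant multipliers for repeated nonlinearities [8], [9]. Its combination with a resolvent is in the spirit of nonlinear interpolation [10]. Turning a violated quadratic inequality into an instability recalls the converse theorems of robust control [11], and our construction uses averaging for slow adaptation [12], [13]. The new ingredients are the $5/4$ estimate, the rings that attain it, and the realization of the obstruction by an autonomous source.

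Sections 2 and 3 describe the network and the problem. Section 4 states the results, Section 5 evaluates them on three topologies, and Section 6 concludes. The proofs are in the Appendix.

**Notation.** The Euclidean norm and its induced norm are written $\|\cdot\|$, and $\mathbf 1$ is the vector of ones. An $m\times m$ matrix $R$ acts on $v=(v_1,\dots,v_m)\in(\mathbb R^n)^m$ as $R\otimes I_n$. For a positive vector $p$, let $\langle v,w\rangle_p=\sum_i p_iv_i^\top w_i$. The associated vector and operator norms are $\|\cdot\|_p$. Scalar functions act on vectors entrywise.

## 2. Communication Network

Node $0$ is the source, and nodes $1,\dots,m$, with $m\ge2$, are sensing nodes. Node $i$ assigns weight $w_{ij}\ge0$ to node $j$, where $w_{ii}=0$ and $\sum_{j=0}^m w_{ij}=1$. Define

$$
\mathbb A=[w_{ij}]_{i,j=1}^m,\qquad \mathbb L=I_m-\mathbb A .
$$

**Assumption 1.** The sensing graph is connected and bidirected, meaning that $w_{ij}>0$ if and only if $w_{ji}>0$ for $i,j\ge1$. Moreover, $w_{i0}>0$ for at least one $i$.

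This assumption is in force throughout. By the Perron–Frobenius theorem, the spectral radius $\rho$ of $\mathbb A$ lies in $(0,1)$ and has positive left and right eigenvectors $v^{\rm L}$ and $v^{\rm R}$. Every entry of $\mathbb L^{-1}$ is positive. The relaxation time of the network is

$$
\tau=\frac1{1-\rho}.
$$

The network is *reversible* if some positive vector $p$ satisfies

$$
p_iw_{ij}=p_jw_{ji},\qquad i,j\in\{1,\dots,m\}. \tag{1}
$$

Normalizing the weights of an undirected graph always gives a reversible network.

The lower bound uses the following nonreversible family. Let $K\ge3$ be odd, let $\alpha\in(0,1)$, and index $m=K^3$ sensing nodes by the integers modulo $m$. Set

$$
\begin{aligned}
(Qv)_j&=(1-K^{-2})\,v_{j+1}+K^{-2}\,v_{j+1-K^2},\\
\mathbb A&=(1-K^{-4})\Big(\tfrac{1+\alpha}{2}Q+\tfrac{1-\alpha}{2}Q^\top\Big),\qquad w_{j0}=K^{-4}.
\end{aligned}\tag{2}
$$

We denote this ring by $\mathcal R(K,\alpha)$. Each node has four sensing neighbors, reciprocal weights have ratio $(1+\alpha)/(1-\alpha)$, and $\tau=K^4$.

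## 3. Problem Formulation

The source evolves in $\mathbb R^n$ according to

$$
\dot x_0=f(x_0)+B_0u_0+\delta_0,\qquad f(x)=A_0x+C_0g(x). \tag{3}
$$

The nodes know $B_0$ and $g$, but not $A_0$, $C_0$, or $u_0$.

**Assumption 2.** The matrix $A_0$ is Hurwitz. The map $g$ is smooth and globally Lipschitz with constant $L_g$, and

$$
\|A_0\|+\|C_0\|L_g\le\ell .
$$

For $\ell>0$, let $\mathcal S_\ell$ be the class of sources, of any dimensions, that satisfy Assumption 2 and have constant $u_0$, $\delta_0\equiv0$, and a bounded trajectory $x_0$. This is the nominal case of [1].

Each node forms $z_i=\sum_{j=0}^m w_{ij}x_j$ and the local error $e_i=x_i-z_i$. It then runs

$$
\begin{aligned}
\dot x_i&=-he_i+\hat A_iz_i+\hat C_ig(z_i)+B_0u_i, &\qquad \zeta_i&=p_ie_i-\sum_{j=1}^m w_{ji}p_je_j,\\
\dot{\hat A}_i&=-\gamma_{A_i}\zeta_iz_i^\top,\qquad \dot{\hat C}_i=-\gamma_{C_i}\zeta_ig(z_i)^\top, &\dot u_i&=-\gamma_{u_i}B_0^\top\zeta_i .
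\end{aligned}\tag{4}
$$

The observer gain $h$, the node weights $p_i$, and the adaptation gains are positive. This is the scheme of [1] with $H_i=-hI_n$ and $P_i=p_iI_n$.

Let $P=\operatorname{diag}\{p_1,\dots,p_m\}$. The structured LMI of [1, Lemma 1] reads

$$
\langle v,\mathcal Hv\rangle_p<0\quad\text{for all }v\ne0,\qquad \mathcal H=-h\,\mathbb L\otimes I_n+\mathbb A\otimes A_0 . \tag{5}
$$

We call $p$ *admissible* if the dissipation form

$$
\mathcal D(v)=\langle v,\mathbb Lv\rangle_p
$$

is positive definite. Admissibility follows from (5) whenever $A_0$ has a zero diagonal entry. Hence any weights that satisfy (5) throughout $\mathcal S_\ell$ are admissible.

A pair $(h,p)$ is *convergent* if, for every source in $\mathcal S_\ell$, all adaptation gains, and all initial conditions, the solution of (4) is bounded and the tracking errors $\epsilon_i=x_i-x_0$ tend to zero.

**Main objective:** Determine the critical gain

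$$
h^\ast=\inf\{h>0:\ (h,p)\text{ is convergent for some admissible }p\}.
$$

## 4. The Critical Observer Gain

### 4.1 Error Dynamics

Since the weights of each node sum to one, $e=\mathbb L\epsilon$ and $z_i-x_0=(\mathbb A\epsilon)_i$. Also, $\zeta=\mathbb L^\top Pe=M\epsilon$, where

$$
M=\mathbb L^\top P\,\mathbb L .
$$

Let $\Phi_i=\hat A_i-A_0$ and $\Psi_i=\hat C_i-C_0$. Define the nonlinear mismatch and the predictor mismatch by

$$
y_i=f(z_i)-f(x_0),\qquad \eta_i=\Phi_iz_i+\Psi_ig(z_i)+B_0(u_i-u_0).
$$

Subtracting (3) from (4) gives

$$
\dot\epsilon=-h\mathbb L\epsilon+y+\eta-\mathbf 1\otimes\delta_0 . \tag{6}
$$

If $\eta$ is treated as an input, as in [1, Corollary 2], a standard Perron scaling gives the following estimate.

**Proposition 1 (ISS).** *Let Assumption 2 hold, and let $h>\ell\rho\tau$. Put $p_i^\circ=v_i^{\rm L}/v_i^{\rm R}$ and $\beta=h(1-\rho)-\ell\rho>0$. Every solution of (6) satisfies*

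$$
\|\epsilon(t)\|_{p^\circ}\le \mathrm e^{-\beta t}\|\epsilon(0)\|_{p^\circ}+\frac1\beta\sup_{[0,t]}\|\eta-\mathbf 1\otimes\delta_0\|_{p^\circ}.
$$

In particular, an observer that knows the model and the input, so that $\eta\equiv0$, tracks an undisturbed source whenever $h>\ell\rho\tau$.

**Remark 1 (Cost of the small-gain condition).** Let $P_{mn}=P\otimes I_n$ and $Q_{mn}=-(\mathcal H^\top P_{mn}+P_{mn}\mathcal H)$. The condition of [1, Theorem 1] is

$$
\lambda_{\min}(Q_{mn})>2\|\mathbb L^\top P\|\,\|C_0\|L_g\,\|\mathbb A\mathbb L^{-1}\| .
$$

Testing $Q_{mn}$ on $v^{\rm R}\otimes a$, for any $a\neq0$, gives $\lambda_{\min}(Q_{mn})\le2\|P\|(h/\tau+\rho\|A_0\|)$. The diagonal entries of $\mathbb L^\top P$ are the $p_i$, so $\|\mathbb L^\top P\|\ge\|P\|$. Finally, $\|\mathbb A\mathbb L^{-1}\|\ge\rho\tau$. For every $p$, the condition therefore forces

$$
h>\rho\tau^2\|C_0\|L_g-\rho\tau\|A_0\| .
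$$

To cover all of $\mathcal S_\ell$, it requires $h\ge\ell\rho\tau^2$.

### 4.2 Bounds on the Nonlinear Mismatch

The small-gain argument uses only the size of each $y_i$. However, all the $y_i$ are generated by the same $\ell$-Lipschitz map $f$. With $v=\mathbb A\mathbb L^{-1}e$, they satisfy

$$
\|y_i\|\le\ell\|v_i\|,\qquad \|y_i-y_j\|\le\ell\|v_i-v_j\|\quad\text{for all }i,j. \tag{7}
$$

The second inequality holds even for nodes that do not communicate.

**Lemma 1 (Contraction).** *Let $R$ be entrywise nonnegative, with $R\mathbf 1\le\mathbf 1$ and $p^\top R\le p^\top$ entrywise. Then $\|R\|_p\le1$, and (7) implies*

$$
\langle y,(I-R)y\rangle_p\le\ell^2\langle v,(I-R)v\rangle_p .
$$

We apply the lemma to $\mathbb A$ on reversible networks, and to a resolvent of $\mathbb L$ in general.

**Proposition 2.** *Let $e,y\in(\mathbb R^n)^m$ satisfy (7) with $v=\mathbb A\mathbb L^{-1}e$.*

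*(i) If $p$ satisfies (1), then $p$ is admissible and $\langle e,\mathbb Ly\rangle_p\le\ell\rho\tau\,\mathcal D(e)$.*

*(ii) If $p=v^{\rm L}$, then $p$ is admissible and $\langle e,\mathbb Ly\rangle_p\le6\ell\tau^{5/4}\,\mathcal D(e)$.*

### 4.3 Convergence and Its Failure Under the Adaptive Laws

**Theorem 1 (Sufficient gains).**

*(i) On a reversible network, $(h,p)$ is convergent if $p$ satisfies (1) and $h>\ell\rho\tau$.*

*(ii) On every network, $(h,v^{\rm L})$ is convergent if $h>6\ell\tau^{5/4}$.*

*(iii) On every network, if $p=p^\circ$ and $h>\ell\rho\tau$, the same boundedness and convergence hold for all sources in $\mathcal S_\ell$ with $C_0=0$.*

For the converse, we say that $(h,p)$ *fails on an open set* if, for every choice of adaptation gains, there is a source in $\mathcal S_\ell$ with the following properties:

- It has dimension $n=3$, input $u_0=0$, and a periodic trajectory.
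- The structured LMI (5) holds.
- We have $\inf_{t\ge0}\|\epsilon(t)\|>0$ for all initial conditions of (4) in a nonempty open set.

The next result reduces such a failure to a static condition on one scalar error profile.

**Proposition 3 (Realization).** *Let $p$ be admissible, $h>0$, and $\xi\in\mathbb R^m$. Let $\varphi:\mathbb R\to\mathbb R$ have Lipschitz constant less than $\ell$, with $\varphi(0)=0$. Suppose that either*

*(a) $\mathbb A\xi$ has no zero entry and $\varphi(\mathbb A\xi)=h\mathbb L\xi$; or*

*(b) the rows of $\mathbb A$ are pairwise distinct and*

$$
(M\xi)^\top\varphi(\mathbb A\xi)>h\,(M\xi)^\top\mathbb L\xi . \tag{8}
$$

*Then $(h,p)$ fails on an open set.*

Inequality (8) says only that the Lyapunov function of [1] can increase at one point. Adaptation might still remove the error, since each node can learn to cancel $f$. The proof prevents this in two ways. The motion of the source holds the relevant coefficients near their true values, and a small fast oscillation moves energy between the nodes so that each is balanced on average.

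**Theorem 2 (Necessary gains).**

*(i) On every network, if $0<h<\ell\rho\tau$, then $(h,p)$ fails on an open set for every admissible $p$.*

*(ii) For each $\alpha\in(0,1)$, there are $c_\alpha>0$ and $K_\alpha$ with the following property. On $\mathcal R(K,\alpha)$ with odd $K\ge K_\alpha$, if $0<h<c_\alpha\ell\tau^{5/4}$, then $(h,p)$ fails on an open set for every admissible $p$.*

The two theorems immediately give the main conclusion.

**Corollary 1 (Critical gain).** *Every network satisfying Assumption 1 has*

$$
\ell\rho\tau\le h^\ast\le6\ell\tau^{5/4}.
$$

*The left inequality is an equality on reversible networks. On $\mathcal R(K,\alpha)$ with odd $K\ge K_\alpha$, one has $h^\ast\ge c_\alpha\ell\tau^{5/4}$.*

**Remark 2 (Scope).** The source in Theorem 2, including its known map $g$, depends on the design being tested. The open set need not contain the initialization $\hat A_i=0$, $\hat C_i=0$. The theorem limits the global guarantees of (4) for given link weights. It makes no claim about other adaptive schemes.

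## 5. Examples

Table 1 compares three networks. The first is the four-node cyclic network simulated in [1], with source weights $0.4$ and neighbor weights $0.3$, so that $\rho=0.6$. The second is the chain $0,1,\dots,m$, in which each sensing node weights its neighbors equally. It is reversible, with $v_i^{\rm R}=\sin(\pi i/(2m))$ and $\rho=\cos(\pi/(2m))$. The third is the ring (2), with $\alpha$ fixed.

**Table 1.** Observer gains divided by $\ell$. Asymptotic entries refer to $m\to\infty$.

| Network | Sufficient for a known model, $\rho\tau$ | Critical gain, $h^\ast/\ell$ | Small-gain condition needs at least $\rho\tau^2$ |
|---|---|---|---|
| Cyclic | $1.5$ | $1.5$ | $3.75$ |
| Chain | $\sim8m^2/\pi^2$ | $\sim8m^2/\pi^2$ | $\sim64m^4/\pi^4$ |
| $\mathcal R(K,\alpha)$ | $\sim m^{4/3}$ | $\Theta(m^{5/3})$ | $\sim m^{8/3}$ |

The ring behaves differently because it has two weakly damped error profiles. On a profile that varies once around the ring, the long links cancel the drift of the short links. Small local errors can then conceal a large tracking error. On a profile of period $K^2$, the long and short links act identically, so the drift remains. A Lipschitz nonlinearity can convert the first profile into the second, to which the adaptive direction $\zeta$ is much more sensitive.

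## 6. Conclusion and Future Work

For the scheme of [1] with a common scalar observer gain and admissible scalar node weights, the worst-case gain needed for nominal convergence has order $\ell\tau^{5/4}$ as $\tau$ grows. The exponent $2$ imposed by the small-gain condition can thus be reduced to $5/4$, and no further. On reversible networks, the exact threshold is $\ell\rho\tau$.

We have not determined whether node-dependent or matrix-valued gains can lower the worst-case exponent. The corresponding question for the discrete-time scheme of [2] is also left open.

## Appendix A. Proofs

### Proof of Proposition 1

The Cauchy–Schwarz inequality gives

$$
\|(\mathbb Av)_i\|^2\le\rho\,v_i^{\rm R}\sum_j w_{ij}\|v_j\|^2/v_j^{\rm R}.
$$

Multiplying by $p_i^\circ$ and summing shows that $\|\mathbb A\|_{p^\circ}\le\rho$. Hence $\langle\epsilon,\mathbb L\epsilon\rangle_{p^\circ}\ge(1-\rho)\|\epsilon\|_{p^\circ}^2$ and $\|y\|_{p^\circ}\le\ell\rho\|\epsilon\|_{p^\circ}$. Along (6),

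$$
\tfrac12\tfrac{d}{dt}\|\epsilon\|_{p^\circ}^2\le-\beta\|\epsilon\|_{p^\circ}^2+\|\epsilon\|_{p^\circ}\|\eta-\mathbf 1\otimes\delta_0\|_{p^\circ}.
$$

The estimate follows by comparison. $\square$

### Proof of Lemma 1

Since the row sums of $R$ are at most one,

$$
\|Rv\|_p^2\le\sum_{i,j}p_iR_{ij}\|v_j\|^2=\sum_j(p^\top R)_j\|v_j\|^2\le\|v\|_p^2 . \tag{9}
$$

Expanding the squares verifies the identity

$$
2\langle v,(I-R)v\rangle_p=\sum_{i,j}p_iR_{ij}\|v_i-v_j\|^2+\sum_i\big[2p_i-p_i(R\mathbf 1)_i-(p^\top R)_i\big]\|v_i\|^2 .
$$

All coefficients are nonnegative. Write the same identity for $y$ and compare term by term using (7). $\square$

### Proof of Proposition 2

*(i)* Under (1), $\mathbb A$ is self-adjoint for $\langle\cdot,\cdot\rangle_p$, with spectrum in $[-\rho,\rho]$, and $p^\top\mathbb A\le p^\top$. Thus $\langle\cdot,\mathbb L\,\cdot\rangle_p$ is an inner product. Cauchy–Schwarz and Lemma 1 with $R=\mathbb A$ give

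$$
\langle e,\mathbb Ly\rangle_p\le\mathcal D(e)^{1/2}\mathcal D(y)^{1/2}\le\ell\,\mathcal D(e)^{1/2}\mathcal D(\mathbb A\mathbb L^{-1}e)^{1/2}.
$$

Every eigenvalue $a$ of $\mathbb A$ satisfies $|a|/(1-a)\le\rho\tau$. Expanding in eigenvectors gives $\mathcal D(\mathbb A\mathbb L^{-1}e)\le(\rho\tau)^2\mathcal D(e)$, which proves (i).

*(ii)* For $p=v^{\rm L}$, the calculation (9) gives $\|\mathbb A\|_p\le\sqrt\rho$. Put $\lambda=1-\sqrt\rho\ge1/(2\tau)$. Then

$$
\mathcal D(e)\ge\lambda\|e\|_p^2,\qquad \|v\|_p\le\lambda^{-1}\|e\|_p,\qquad \|\mathbb Lv\|_p=\|\mathbb Ae\|_p\le\|e\|_p . \tag{10}
$$

In particular, $p$ is admissible. With adjoints taken in $\langle\cdot,\cdot\rangle_p$,

$$
\|\mathbb L^\ast e\|_p^2=\|e\|_p^2-2\langle e,\mathbb Ae\rangle_p+\|\mathbb A^\ast e\|_p^2\le2\mathcal D(e). \tag{11}
$$

For $s>0$, consider the resolvent

$$
R=(I+s\mathbb L)^{-1}=\frac1{1+s}\sum_{k\ge0}\Big(\frac{s}{1+s}\Big)^k\mathbb A^k .
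$$

It is a convex combination of powers of $\mathbb A$, so Lemma 1 applies to it. Also, $I-R=s\mathbb LR=sR\mathbb L$.

Let $w=(I-R)y=s\mathbb LRy$. Since $y=w+Ry$, we have $\langle y,w\rangle_p=\|w\|_p^2+s\mathcal D(Ry)\ge\|w\|_p^2$. Lemma 1 and (10) now give

$$
\|w\|_p^2\le\ell^2\langle v,(I-R)v\rangle_p\le\ell^2s\,\|v\|_p\|\mathbb Lv\|_p\le\frac{\ell^2s}{\lambda^2}\mathcal D(e). \tag{12}
$$

Next, $\mathbb Ly=\mathbb Lw+\mathbb LRy=\mathbb Lw+w/s$. Combining (10)–(12),

$$
\langle e,\mathbb Ly\rangle_p\le\Big(\|\mathbb L^\ast e\|_p+\frac{\|e\|_p}{s}\Big)\|w\|_p\le\frac{\ell}{\lambda}\Big(\sqrt{2s}+\frac1{\sqrt{s\lambda}}\Big)\mathcal D(e).
$$

At $s=(2\lambda)^{-1/2}$, the coefficient of $\mathcal D(e)$ equals $\ell(2/\lambda)^{5/4}\le\ell(4\tau)^{5/4}<6\ell\tau^{5/4}$. $\square$

### Proof of Theorem 1

We use the Lyapunov function of [1],

$$
V=\frac12\|e\|_p^2+\sum_{i=1}^m\Big(\frac{\|\Phi_i\|_F^2}{2\gamma_{A_i}}+\frac{\|\Psi_i\|_F^2}{2\gamma_{C_i}}+\frac{\|u_i-u_0\|^2}{2\gamma_{u_i}}\Big). \tag{13}
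$$

By (6), $\dot e=-h\mathbb Le+\mathbb Ly+\mathbb L\eta$. By (4), the derivative of the sum in (13) is $-\sum_i\zeta_i^\top\eta_i=-\langle e,\mathbb L\eta\rangle_p$. Therefore

$$
\dot V=-h\mathcal D(e)+\langle e,\mathbb Ly\rangle_p .
$$

In cases (i) and (ii), Proposition 2 gives $\dot V\le-c\|e\|_p^2$ for some $c>0$. In case (iii), $\mathbb Ly=(\mathbb A\otimes A_0)e$ and $\|\mathbb A\|_{p^\circ}\le\rho$, so the same bound holds with $c=\beta$.

Thus $V$ is bounded and $e\in L_2$. Since $x_0$ is bounded and $\epsilon=\mathbb L^{-1}e$, all states of (4) are bounded. The solution is therefore global and $\dot e$ is bounded. Barbalat's lemma gives $e\to0$, and hence $\epsilon\to0$. $\square$

### An averaging lemma

The proof of Proposition 3 uses a standard fact about slow adaptation [12], [13]. We include a proof of the version needed.

**Lemma 2.** *Let $X(t,E,\theta)$ and $Y(t,E,\theta)$ be smooth and $T$-periodic in $t$. Suppose that, for each fixed $\theta$ near $\theta^\ast$, the equation $\dot E=X$ has a $T$-periodic solution $E(t;\theta)$, smooth in $\theta$, with all Floquet multipliers in the open unit disc. Suppose also that*

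$$
\bar Y(\theta)=\frac1T\int_0^TY(t,E(t;\theta),\theta)\,dt
$$

*vanishes at $\theta^\ast$ and has a Hurwitz Jacobian there. Then, for small $\mu>0$, the system $\dot E=X$, $\dot\theta=\mu Y$ has an exponentially stable $T$-periodic solution. This solution tends uniformly to $(E(t;\theta^\ast),\theta^\ast)$ as $\mu\to0$.*

*Proof.* The period map has the form $(E,\theta)\mapsto(\Pi,\theta+\mu\Xi)$, where $\Pi$ and $\Xi$ are smooth in $(E,\theta,\mu)$. At $\mu=0$, the point $(E(0;\theta^\ast),\theta^\ast)$ solves $\Pi=E$, $\Xi=0$. At that point, $I-\Pi_E$ is invertible, and so is the Schur complement

$$
\Xi_\theta+\Xi_E(I-\Pi_E)^{-1}\Pi_\theta=T\,D\bar Y(\theta^\ast).
$$

The implicit function theorem gives a nearby fixed point for small $\mu$.

Of its multipliers, $\dim E$ tend to the eigenvalues of $\Pi_E$. For bounded $\lambda$ and small $\mu>0$, the number $1+\mu\lambda$ is a multiplier exactly when

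$$
\det\big[\Xi_\theta+\Xi_E((1+\mu\lambda)I-\Pi_E)^{-1}\Pi_\theta-\lambda I\big]=0 .
$$

By Rouché's theorem, this equation has $\dim\theta$ roots tending to the eigenvalues of $T\,D\bar Y(\theta^\ast)$. Hence all multipliers lie in the open unit disc for small $\mu>0$. $\square$

### Proof of Proposition 3

Fix $\ell'$ with $\operatorname{Lip}\varphi<\ell'<\ell$. By admissibility, we can choose $\omega>0$ so that

$$
3\omega<\ell-\ell',\qquad 2\omega\|\mathbb A\|_p\|v\|_p^2\le h\mathcal D(v)\quad\text{for all }v. \tag{14}
$$

Let $T=2\pi/\omega$, and write $\operatorname{av}[\cdot]$ for the average over one period.

**Step 1: A balanced error waveform.** We construct a $T$-periodic function $E^\circ:\mathbb R\to\mathbb R^m$ and constants $\varphi_i$ such that

$$
\psi_i:=\dot E_i^\circ+h(\mathbb LE^\circ)_i-\varphi_i\quad\text{satisfies}\quad\operatorname{av}[(ME^\circ)_i\psi_i]=0\quad\text{for every }i. \tag{15}
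$$

In case (a), take $E^\circ=\xi$ and $\varphi_i=\varphi((\mathbb A\xi)_i)$, so that $\psi_i\equiv0$.

In case (b), the inequality (8) is strict, and the rows of $\mathbb A$ are nonzero and distinct. After a small perturbation of $\xi$, we may assume that the entries of $\mathbb A\xi$ are distinct and nonzero, and that $M\xi$ has no zero entry. The right side of (8) equals $h\mathcal D(\mathbb L\xi)>0$. Multiplying $\varphi$ by a number in $(0,1)$, we turn (8) into an equality. The numbers

$$
b_i=(M\xi)_i\big[\varphi((\mathbb A\xi)_i)-h(\mathbb L\xi)_i\big]
$$

then sum to zero.

The matrix $G=M^{-1}=\mathbb L^{-1}P^{-1}\mathbb L^{-\top}$ is symmetric and has positive entries. Hence $\operatorname{diag}(G\mathbf 1)-G$ is the Laplacian of a connected undirected graph, and its range is $\mathbf 1^\perp$. Choose $q\in\mathbb R^m$ with $(Gq)_i-q_i(G\mathbf 1)_i=b_i$ for all $i$. For an integer $k\ge3$, put

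$$
\nu(t)=\sqrt{\frac{2}{k\omega}}\;G\big(\mathbf 1\cos k\omega t+q\sin k\omega t\big),\qquad E^\circ=\xi+\nu .
$$

Direct calculation gives

$$
\operatorname{av}[(M\nu)_i\dot\nu_i]=(Gq)_i-q_i(G\mathbf 1)_i=b_i,\qquad \operatorname{av}[(M\nu)_i(\mathbb L\nu)_i]=O(1/k).
$$

Since $\operatorname{av}[ME^\circ]=M\xi$, condition (15) holds with

$$
\varphi_i=\frac{\operatorname{av}\big[(ME^\circ)_i(\dot E^\circ+h\mathbb LE^\circ)_i\big]}{(M\xi)_i}=\varphi((\mathbb A\xi)_i)+O(1/k).
$$

The function $\psi_i$ contains only the harmonics $0$ and $k$. It is not identically zero for large $k$, because $\dot\nu_i$ has amplitude at least $\sqrt{2k\omega}\,(G\mathbf 1)_i$ while the other terms stay bounded.

In both cases, choose short open intervals $I_i$ centered at $(\mathbb A\xi)_i$, independent of $k$, whose closures avoid $0$. Intervals with different centers are taken to have disjoint closures, and intervals with the same center to coincide. If the intervals are short enough and $k$ is large enough, there is a smooth $\ell'$-Lipschitz function $\tilde\varphi$ with

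$$
\tilde\varphi(0)=0,\qquad \tilde\varphi\equiv\varphi_i\ \text{ on }I_i .
$$

Indeed, since $\operatorname{Lip}\varphi<\ell'$, we may interpolate linearly between slightly larger plateaus, including one at $0$, and then mollify. Fix $k$ so large that, in addition, $E^\circ(t)$ always lies in the open set

$$
\mathcal O=\{E\in\mathbb R^m:(\mathbb AE)_i\in I_i\text{ for all }i\}.
$$

This set has positive distance from the origin.

**Step 2: The source.** Write $x=(c,s)\in\mathbb R^2\times\mathbb R$, and let $J$ be the rotation by $\pi/2$. For a small $\kappa>0$, set

$$
c_0(t)=(\cos\omega t,\sin\omega t),\qquad s_0(t)=\kappa\cos2\omega t .
$$

Let $S$ and $S_1$ be $\kappa$ times fixed smooth, compactly supported functions on $\mathbb R^2$, chosen so that $S(c_0(t))=s_0(t)$ and $S_1(c_0(t))=\dot s_0(t)$. In case (b), the closures of the $I_i$ are disjoint. There is therefore a smooth, compactly supported function $\Upsilon$ on $\mathbb R^3$ with $\Upsilon(c_0(t),r)=\psi_i(t)$ for all $r\in I_i$.

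For $\sigma\in(0,1]$, define

$$
F(x)=S_1(c)+\sigma\tilde\varphi\Big(\frac{s-S(c)}{\sigma}\Big),\qquad U(x)=\sigma\Upsilon\Big(c,\frac{s-S(c)}{\sigma}\Big).
$$

Uniformly in $\sigma$, we have $\operatorname{Lip}F\le\ell'+O(\kappa)$ and $\operatorname{Lip}U=O(1)$. For a small $\kappa'>0$, take $u_0=0$ and

$$
\begin{gathered}
A_0=\operatorname{diag}\{\omega J,0\}-\omega I_3,\qquad B_0=(1,0,0)^\top,\qquad C_0=[\,I_3\ \ 0\,],\\
g(x)=\big(\omega c,\ \omega s+F(x),\ \kappa'U(x)\big)\in\mathbb R^4 .
\end{gathered}
$$

In case (a), omit $U$ and the corresponding coordinate, here and below.

Then $f(x)=(\omega Jc,F(x))$, and $x_0=(c_0,s_0)$ is a periodic trajectory. The matrix $A_0$ is Hurwitz with norm $\sqrt2\,\omega$, and

$$
\|A_0\|+\|C_0\|L_g\le(1+\sqrt2)\omega+\ell'+O(\kappa+\kappa').
$$

By (14), we can fix $\kappa$ and $\kappa'$ so that the right side is less than $\ell$ for every $\sigma\in(0,1]$. The source then belongs to $\mathcal S_\ell$. The second inequality in (14) gives the LMI (5).

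One more scaling is available. Replace $g(x)$ by $\sqrt\mu\,g(x/\sqrt\mu)$ and $x_0$ by $\sqrt\mu\,x_0$, where $\mu>0$. This preserves $A_0$, $C_0$, and $L_g$. In the variables $x_i/\sqrt\mu$ and $u_i/\sqrt\mu$, the new closed loop is the old one with $\gamma_{A_i}$ and $\gamma_{C_i}$ multiplied by $\mu$. It therefore suffices to study the unscaled source with gains $\mu\gamma_{A_i}$, $\mu\gamma_{C_i}$, and $\gamma_{u_i}$, for a value of $\mu$ of our choice.

**Step 3: Equations for the third coordinate.** Put $\chi(x)=(c,s,F(x),U(x)/\sigma)\in\mathbb R^5$. There is a constant injective matrix $Z$, depending on $\sigma$, such that $(x,g(x))=Z\chi(x)$ for all $x$. Let $a_i^\top$ be the third row of $[\Phi_i\ \Psi_i]$, and write

$$
\epsilon_i=(\epsilon_i^c,\sigma E_i),\qquad \theta_i=Z^\top a_i/\sigma .
$$

Let $D_i=\operatorname{diag}\{\gamma_{A_i}I,\gamma_{C_i}I\}$ and $\Gamma_i=Z^\top D_iZ\succ0$. Equations (4) give

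$$
\begin{aligned}
\dot E_i&=-h(\mathbb LE)_i+\sigma^{-1}\big(F(z_i)-\dot s_0\big)+\theta_i^\top\chi(z_i),\\
\dot\theta_i&=-\mu\Gamma_i\,\chi(z_i)\,(ME)_i ,
\end{aligned}\tag{16}
$$

where $z_i=\big(c_0+(\mathbb A\epsilon^c)_i,\ s_0+\sigma(\mathbb AE)_i\big)$.

When $\epsilon^c=0$ and $E\in\mathcal O$, system (16) coincides with

$$
\begin{aligned}
\dot E_i&=-h(\mathbb LE)_i+\varphi_i+\theta_i^\top\chi_i,\qquad \dot\theta_i=-\mu\Gamma_i\chi_i(ME)_i,\\
\chi_i&=\big(c_0,\ s_0+\sigma(\mathbb AE)_i,\ \dot s_0+\sigma\varphi_i,\ \psi_i\big).
\end{aligned}\tag{17}
$$

**Step 4: A stable periodic error.** The first equation of (17) also makes sense at $\sigma=0$. There the regressor is $\chi_i^\circ=(c_0,s_0,\dot s_0,\psi_i)$. Its components are linearly independent functions of time. The first four span the harmonics $1$ and $2$, and the last is nonzero and contains only the harmonics $0$ and $k$.

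Let $\theta_i^\circ=(0,0,0,0,1)$ in case (b), and $\theta_i^\circ=0$ in case (a). At $(\theta,\sigma)=(\theta^\circ,0)$, the first equation of (17) has the Hurwitz linear part $-h\mathbb L$. By (15), its periodic solution is $E^\circ$. For fixed $(\theta,\sigma)$ nearby, the equation is still affine in $E$. It has a unique $T$-periodic solution $E(t;\theta,\sigma)$, which is exponentially stable and smooth in the parameters. Along this solution, define

$$
\mathcal F_i(\theta,\sigma)=\operatorname{av}[\chi_i(ME)_i].
$$

The function $ME^\circ$ has no first or second harmonic. Together with (15), this gives $\mathcal F(\theta^\circ,0)=0$.

Let $N=D_\theta\mathcal F(\theta^\circ,0)$. For a direction $\vartheta=(\vartheta_1,\dots,\vartheta_m)$, the variation $w$ of the periodic solution is $T$-periodic and satisfies $\dot w_i+h(\mathbb Lw)_i=\vartheta_i^\top\chi_i^\circ$. Since $M$ is symmetric,

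$$
\vartheta^\top N\vartheta=\operatorname{av}\big[(Mw)^\top(\dot w+h\mathbb Lw)\big]=h\operatorname{av}[\mathcal D(\mathbb Lw)]\ge0 .
$$

Equality forces $w\equiv0$, and then $\vartheta=0$ by linear independence. Thus $N+N^\top\succ0$.

By the implicit function theorem, for small $\sigma>0$ there is a zero $\theta^\ast$ of $\mathcal F(\cdot,\sigma)$ near $\theta^\circ$. By continuity, its Jacobian $N_\sigma$ has positive definite symmetric part, and $E(t;\theta^\ast,\sigma)\in\mathcal O$ for all $t$. Fix such a $\sigma$, and let $\Gamma=\operatorname{diag}\{\Gamma_1,\dots,\Gamma_m\}$. The matrix $-\Gamma N_\sigma$ is Hurwitz, with Lyapunov matrix $\Gamma^{-1}$.

Lemma 2 now applies to (17). For a sufficiently small $\mu$, which we fix, it gives an exponentially stable periodic solution with $E(t)\in\mathcal O$ for all $t$. Because $\mathcal O$ is open, this is also an exponentially stable solution of (16) with $\epsilon^c=0$.

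**Step 5: An open set of initial conditions.** Let $V_c$ be the part of (13) formed by the first two coordinates of each $e_i$, the first two rows of each $\Phi_i$ and $\Psi_i$, and the inputs $u_i$. The cancellation in the proof of Theorem 1 holds row by row, and $B_0$ acts only on the first coordinate. With $e^c=\mathbb L\epsilon^c$, inequality (14) therefore gives

$$
\dot V_c=-h\mathcal D(e^c)+\langle e^c,(\mathbb A\otimes\omega J)e^c\rangle_p\le0
$$

along every solution of (4). Hence $\sup_t\|\epsilon^c(t)\|$ can be made arbitrarily small by taking $V_c(0)$ small.

System (16) is smooth and periodic, and it depends on the remaining variables only through $\epsilon^c$. We now use the following standard fact [14, Theorem 4.14 and Lemma 9.2]. Given any neighborhood of an exponentially stable periodic solution of a smooth periodic system, solutions that start sufficiently close remain in that neighborhood under every sufficiently small uniformly bounded perturbation of the vector field.

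Consequently, if $V_c(0)$ is small and $(E(0),\theta(0))$ is close to the initial point of the solution from Step 4, then $(E,\theta)$ stays bounded and $E(t)\in\mathcal O$. The difference $a_i(t)-a_i(0)$ lies in the range of $D_iZ$, on which $Z^\top$ is injective. Thus $a_i$ is also bounded, and the solution of (4) is global.

These requirements define a nonempty open set of initial conditions. On that set,

$$
\inf_{t\ge0}\|\epsilon(t)\|\ge\sigma\operatorname{dist}(0,\mathcal O)>0 .
$$

Undoing the scaling of Step 2 multiplies this bound by $\sqrt\mu$ and completes the proof. $\square$

### Proof of Theorem 2

*(i)* Take $\xi=v^{\rm R}$ and $\varphi(r)=hr/(\rho\tau)$. Then $\operatorname{Lip}\varphi<\ell$, the vector $\mathbb A\xi$ is positive, and $\varphi(\mathbb A\xi)=h\mathbb L\xi$. Proposition 3(a) applies.

*(ii)* Fix $\alpha$, and let $K\to\infty$ through odd integers. All estimates below are uniform in the node index $j$. Put $t_j=2\pi j/m$, and let $\lambda_k$ be the eigenvalue of the real circulant matrix $\mathbb L$ on the vector $(\mathrm e^{\mathrm ikt_j})_j$.

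**Two eigenvalues.** The matrix $Q$ averages over a step that equals $1$ with probability $1-K^{-2}$ and $1-K^2$ with probability $K^{-2}$. This step has mean zero and second moment $K^2-1$. By Taylor's formula, the eigenvalues of $Q$ and $Q^\top$ on $(\mathrm e^{\mathrm it_j})_j$ differ from $1$ by at most $\frac12(2\pi/m)^2K^2=2\pi^2K^{-4}$. Hence

$$
|\lambda_1|=O(K^{-4}). \tag{18}
$$

In particular, $\lambda_1\ne1$ for large $K$. The image of $(\mathrm e^{\mathrm it_j})_j$ under $\mathbb A$ then has distinct entries, so the rows of $\mathbb A$ are pairwise distinct.

The vector $(\mathrm e^{\mathrm iKt_j})_j$ has period $K^2$, so $Q$ acts on it as the unit shift. Thus

$$
\lambda_K=1-(1-K^{-4})\Big(\cos\frac{2\pi}{K^2}+\mathrm i\alpha\sin\frac{2\pi}{K^2}\Big),
$$

which gives

$$
\operatorname{Re}\lambda_K=O(K^{-4}),\qquad|\lambda_K|^2=(4\pi^2\alpha^2+o(1))K^{-4}. \tag{19}
$$

**A profile for equal node weights.** First let $p=\mathbf 1$, so that $M=\mathbb L^\top\mathbb L$ has eigenvalues $|\lambda_k|^2$. Define

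$$
\xi_j=\operatorname{Re}\frac{\mathrm e^{\mathrm it_j}}{1-\lambda_1}+K^{-2}\cos Kt_j .
$$

By (18) and (19),

$$
(\mathbb A\xi)_j=\cos t_j+O(K^{-2}),\qquad (M\xi)_j=K^{-2}|\lambda_K|^2\cos Kt_j+O(K^{-8}). \tag{20}
$$

Orthogonality of the Fourier modes gives

$$
\frac1m(M\xi)^\top\mathbb L\xi=\frac{|\lambda_1|^2\operatorname{Re}\lambda_1}{2|1-\lambda_1|^2}+\frac{|\lambda_K|^2\operatorname{Re}\lambda_K}{2K^4}=O(K^{-12}). \tag{21}
$$

Let $T_K$ be the Chebyshev polynomial, so that $T_K(\cos t)=\cos Kt$. Set

$$
\varphi_0(r)=\frac{(1-r^2)T_K(r)}{K+2}\quad\text{for }|r|\le1,\qquad\varphi_0(r)=0\quad\text{otherwise}.
$$

Since $K$ is odd, $\varphi_0(0)=0$. On $[-1,1]$, we have $|T_K|\le1$ and $|(1-r^2)T_K'(r)|\le K$. Therefore $\varphi_0$ is $1$-Lipschitz, and (20) gives

$$
\varphi_0((\mathbb A\xi)_j)=\frac{\sin^2t_j\cos Kt_j}{K+2}+O(K^{-2}).
$$

The average of $\sin^2t_j\cos^2Kt_j$ over $j$ is $1/4$. Using (19) and (20),

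$$
\frac1m(M\xi)^\top\varphi_0(\mathbb A\xi)=\frac{|\lambda_K|^2}{4K^2(K+2)}+O(K^{-8})=(\pi^2\alpha^2+o(1))K^{-7}. \tag{22}
$$

Take $\varphi=\frac\ell2\varphi_0$. Comparing (21) and (22), there are $c_\alpha>0$ and $K_\alpha$ such that (8) holds for $p=\mathbf 1$ whenever $K\ge K_\alpha$ and

$$
0<h<c_\alpha\ell K^5=c_\alpha\ell\tau^{5/4}.
$$

**Arbitrary node weights.** For general $p$, the difference between the two sides of (8) is

$$
\Delta(p,\xi)=\sum_jp_j(\mathbb L\xi)_j\Big[\mathbb L\big(\varphi(\mathbb A\xi)-h\mathbb L\xi\big)\Big]_j .
$$

Cyclic shifts commute with $\mathbb A$, with $\mathbb L$, and with the entrywise action of $\varphi$. The average of $\Delta(p,\cdot)$ over the $m$ cyclic shifts of $\xi$ is therefore

$$
\Big(\frac1m\sum_jp_j\Big)\Delta(\mathbf 1,\xi)>0 .
$$

For every admissible $p$, some shift of $\xi$ thus satisfies (8), and Proposition 3(b) completes the proof. $\square$
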